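\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\def\la{\langle}
\def\ra{\rangle}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}

\title{The Popov Method Is Optimal for Discontinuous Min-Max Problems and Variational Inequalities with Linear Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For quasi-sharp variational inequalities with condition number $\kappa$, the complexity of the Popov method is linear in $\kappa$ if the operator is Lipschitz continuous. If the operator only has linear growth, the known bound is quadratic. Vankov, Nedi\'c and Sankar asked whether the lost factor can be recovered. We determine the optimal complexity for min-max problems and for monotone operators, with no continuity assumption. For strongly convex-concave problems with modulus $\mu$, noise variance $\sigma^2$ and initial distance $R$, reaching distance $\varepsilon$ takes
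\[
\Theta\Big((\kappa+\kappa_x\kappa_y)\log\frac R\varepsilon+\frac{\sigma^2}{\mu^2\varepsilon^2}\Big)
\]
oracle calls. Here $\kappa_x$ and $\kappa_y$ measure the growth of each player's loss when the opponent is at equilibrium. The last iterate of the unmodified stochastic Popov method attains this bound, also on a class of non-monotone problems, and the lower bound holds for all randomized algorithms. The upper bound rests on a rigidity property: convexity-concavity and growth along two subspaces limit the jumps of the operator everywhere. For monotone $p$-quasi sharp operators with growth of order $p-1$, where $p\ge2$, we show that the optimal noiseless complexity is $\Theta(\kappa^{2/(p-1)}\log(R/\varepsilon))$.
\end{abstract}

\section{Introduction}

Variational inequalities (VIs) describe the solutions of constrained optimization problems, min-max problems and games. Their operators may rotate around a solution, which slows down the projection method. The extragradient method \citep{korpelevich} and the single-call method of \citet{popov} correct for the rotation. For a strongly monotone operator with condition number $\kappa$, they reduce the complexity from order $\kappa^2$ to order $\kappa$. The usual proof needs Lipschitz continuity, because both methods use one value of the operator to predict the next.

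\citet{vankov23} analyzed the stochastic Popov method without continuity. They introduced $p$-quasi sharp operators and assumed only that the operator has \emph{linear growth} with some slope $C$. For $p=2$, with sharpness constant $\mu$ and $\kappa=C/\mu$, their bound on the effect of the initial error decays like $\exp(-cK/\kappa^2)$ after $K$ iterations. This shows no benefit over the projection method. They closed by asking whether linear growth allows the rate $\exp(-cK/\kappa)$.

Earlier work points in both directions. In convex minimization, a quadratic upper bound at the minimizer gives the rates of smooth gradient descent without any smoothness \citep{grimmer,goujaud}. For nonconvex functions, deterministic methods need order $\kappa^2$ calls \citep{guille}. Convex-concave problems and monotone operators, for which the Popov method was designed, lie between these two cases. This paper determines their complexity.

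\subsection{Our contributions}

Table~\ref{tab} compares the following results with earlier ones.
\begin{itemize}
\item We show that a discontinuous min-max operator with linear growth satisfies a Lipschitz inequality, up to an error that the Popov method absorbs (Lemma~\ref{lem-rigid}). The error depends on the product of two constants $A,B\le C$, which bound the growth of the two players' losses at equilibrium. It does not depend on the strength of a bilinear coupling. A similar statement holds for general operators, with a radial growth constant $S\le C$.

\item We deduce a last iterate rate for the stochastic Popov method in which $\kappa^2$ is replaced by $\kappa+AB/\mu^2$ or by $\kappa+S^2/\mu^2$ (Theorem~\ref{thm-upper}). It allows constraints and non-monotone operators. The second form also allows non-unique solutions.

\item We prove matching lower bounds for all randomized algorithms, including the factor $\log(R/\varepsilon)$, on strongly convex-concave problems (Theorem~\ref{thm-lower}). So for min-max problems, the rate that \citet{vankov23} asked about is attainable exactly when $AB=O(C\mu)$, and then the Popov method attains it. When $A=B=C$, no algorithm improves on $\kappa^2$.

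\item For monotone $p$-quasi sharp operators with growth of order $p-1$, we prove matching upper and lower bounds of order $\kappa^{2/(p-1)}\log(R/\varepsilon)$ for every $p\ge2$ (Theorems~\ref{thm-p-upper} and~\ref{thm-p-lower}).
\end{itemize}

\subsection{Related Work}

\begin{table}[t]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
\textbf{Operator} & \textbf{Complexity} & \textbf{Reference}\\
\hline
Lipschitz continuous, $p=2$ & $O(\kappa)$ & \citet{choudhury,vankov23}\\
\hline
Linear growth, $p=2$ & $O(\kappa^2)$ & \citet{vankov23}\\
\quad non-monotone, deterministic methods & $\Omega(\kappa^2)$ & \citet{guille}\\
\hline
Linear growth, $p=2$, min-max & $\Theta(\kappa+AB/\mu^2)$ & Theorems~\ref{thm-upper}, \ref{thm-lower}\\
Linear growth, $p=2$, monotone & $\Theta(\kappa+S^2/\mu^2)$ & Theorems~\ref{thm-upper}, \ref{thm-lower}\\
Growth of order $p-1$, monotone & $\Theta(\kappa^{2/(p-1)})$ & Theorems~\ref{thm-p-upper}, \ref{thm-p-lower}\\
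\hline
\end{tabular}
\caption{The coefficient of $\log(R/\varepsilon)$ in the oracle complexity of $p$-quasi sharp VIs. The lower bounds in the last three rows hold for randomized algorithms.}
\label{tab}
\end{table}

Rates for the stochastic Popov method with Lipschitz operators were obtained by \citet{hsieh} under strong monotonicity and by \citet{choudhury} under quasi-strong monotonicity. Later work lets the local Lipschitz constant grow with the norm of the operator \citep{vankov24,greenberg}, which still requires continuity. \citet{juditsky} allow jumps by assuming $\|F(u)-F(v)\|\le L\|u-v\|+M$ and obtain sublinear rates. The inequality in Lemma~\ref{lem-rigid} combines that condition with cocoercivity around the solution, as used by \citet{loizou}. Here the inequality is derived from growth conditions, and its error term can vanish at the solution.

The closest lower bound is that of \citet{guille}. They prove that gradient descent is optimal among deterministic methods under a restricted secant inequality and linear growth of the gradient. This already rules out the improved rate on the full non-monotone class. Their construction cannot be made convex, since convex functions admit faster rates \citep{grimmer,goujaud}, and so it gives no bound for monotone operators.

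For smooth strongly convex-concave problems, lower bounds appear in \citet{ibrahim} and \citet{zhang}, and near-optimal and optimal methods in \citet{lin} and \citet{kovalev}. Our proof of the term $\kappa\log(R/\varepsilon)$ modifies the bilinear chains used in those lower bounds so that they resist randomized algorithms. The construction for the product term is new. Its ingredients are the maximum of affine functions of \citet{nemirovski}, the augmented Lagrangian of \citet{rockafellar}, and the random rotations of \citet{woodworth} and \citet{carmon}.

Section~\ref{sec-vi} states the problem and the assumptions. Section~\ref{sec-upper} gives the convergence rates, Section~\ref{sec-lower} the lower bounds, and Section~\ref{sec-disc} a discussion. The proofs are in the appendices.

\section{Variational Inequality Problem}\label{sec-vi}

Let $U\subseteq\R^m$ be closed and convex, and let $F:\R^m\to\R^m$ be Borel measurable. The solution set of the VI is
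\[
U^*=\{u^*\in U\mid \la F(u^*),u-u^*\ra\ge0\ \text{ for all }u\in U\}.
\]
We assume that it is nonempty and closed. An oracle called at $u\in U$ returns an estimate $\Phi(u,\xi)$ of $F(u)$. Starting from $h_0=u_0\in U$, the stochastic Popov method is
\begin{equation}\label{eq-popov}
u_{k+1}=P_U\big(u_k-\alpha_k\Phi(h_k,\xi_k)\big),\qquad
h_{k+1}=P_U\big(u_{k+1}-\alpha_{k+1}\Phi(h_k,\xi_k)\big).
\end{equation}

\begin{assumption}\label{as-noise}
Conditionally on the past, the error $e_k=\Phi(h_k,\xi_k)-F(h_k)$ has mean zero and second moment at most $\sigma^2$.
\end{assumption}

\begin{assumption}[$p$-quasi sharpness]\label{as-sharp}
There is $\mu>0$ such that $\la F(u),u-u^*\ra\ge\mu\dist^p(u,U^*)$ for all $u\in U$ and $u^*\in U^*$.
\end{assumption}

\begin{assumption}[Linear growth]\label{as-growth}
There are $C\ge\mu$ and $D\ge0$ such that $\|F(u)-F(u^*)\|\le C\|u-u^*\|+D$ for all $u\in\R^m$ and $u^*\in U^*$.
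\end{assumption}

We write $\kappa=C/\mu$. Growth is measured from a solution so that the assumption does not depend on the choice of origin. If $U^*$ is bounded, a bound $\|F(u)\|\le C\|u\|+D_0$ on $\R^m$, of the form used by \citet{vankov23}, implies Assumption~\ref{as-growth} with $D=2D_0+2C\max_{U^*}\|u^*\|$.

The constant $C$ bounds both the rotation of $F$ and its radial component. The next two assumptions give the radial component its own constants. They are alternatives, and we use one at a time. For a convex-concave function $f$ of $u=(x,y)$, put $\partial f(u)=\partial_xf(u)\times\partial_y(-f)(u)$.

\begin{assumption}[Min-max problems]\label{as-minmax}
We have $U^*=\{u^*\}$ with $u^*=(x^*,y^*)$, and $D=0$. There are $A,B\in[\mu,C]$, $\rho\in[0,\min\{A,B\}]$ and a convex-concave $f:\R^m\to\R$ such that $F(u)+\rho u\in\partial f(u)$ for all $u$, and
\[
\la F(u)-F(u^*),u-u^*\ra\le
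\begin{cases}A\|x-x^*\|^2&\text{if }u=(x,y^*),\\ B\|y-y^*\|^2&\text{if }u=(x^*,y).\end{cases}
\]
\end{assumption}

\begin{assumption}[General operators]\label{as-op}
There is $S\in[\mu,C]$ such that for all $u,v\in\R^m$ and $u^*\in U^*$,
\begin{align*}
\la F(u)-F(v),u-v\ra&\ge-S\|u-v\|^2,\\
\la F(u)-F(u^*),u-u^*\ra&\le S\|u-u^*\|^2+D\|u-u^*\|.
\end{align*}
\end{assumption}

Every strongly convex-concave problem on $\R^m$ with linear growth and $D=0$ satisfies Assumption~\ref{as-minmax} with $A=B=C$. Every monotone operator with linear growth satisfies Assumption~\ref{as-op} with $S=C$. The best constants can be much smaller, since a skew-symmetric linear term does not change the left-hand sides. Both assumptions also admit non-monotone operators. We put $\kappa_x=A/\mu$, $\kappa_y=B/\mu$, and
\[
\chi=\kappa_x\kappa_y\ \text{ under Assumption~\ref{as-minmax}},\qquad
\chi=S^2/\mu^2\ \text{ under Assumption~\ref{as-op}}.
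\]

\begin{example}\label{ex}
Let $a,b>0$, let $y$ be a scalar, and define
\[
f(x,y)=\frac\mu2\big(\|x\|^2-y^2\big)+y\la g,x\ra+\frac{(by+\sqrt{ab}\,\|x\|_\infty)_+^2-b^2y^2}{2b}.
\]
This function is $\mu$-strongly convex-concave, with saddle point $0$. It satisfies Assumption~\ref{as-minmax} with $A=\mu+a$ and $B=\mu+b$ for every vector $g$. At a point $(0,y)$ with $y>0$, its operator jumps by $2\sqrt{ab}\,y$, although $\la F(u),u\ra=\mu y^2$ there. So each player's deviation can create kinks in the loss of the other.
\end{example}

\section{Last Iterate Convergence Analysis}\label{sec-upper}

The basic lemma says that the jumps in Example~\ref{ex} are, up to a constant, the largest possible. For $u\in U$, define
\[
q(u)=\min\Big\{C\dist^2(u,U^*),\ \inf_{u^*\in U^*}\la F(u),u-u^*\ra\Big\}.
\]
Under $2$-quasi sharpness, $q(u)\ge\mu\dist^2(u,U^*)$.

\begin{lemma}\label{lem-rigid}
Let Assumption~\ref{as-sharp} with $p=2$ and Assumption~\ref{as-growth} hold, together with Assumption~\ref{as-minmax} or~\ref{as-op}. Put $L=33C$ and $H=768\mu\chi$. Then, for all $u,v\in U$,
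\[
\|F(u)-F(v)\|^2\le L^2\|u-v\|^2+H\big(q(u)+q(v)\big)+300D^2 .
\]
\end{lemma}

The proof is in Appendix~\ref{app-rigid}. It compares $u$ and $v$ with two points placed symmetrically about a solution, after showing that $F-F(u^*)$ is nearly odd at such points. This is a quantitative form of the classical fact that $F$ is affine when both $F$ and $-F$ are monotone.

\subsection{Convergence Rate for $2$-Quasi Sharp Operators}

A Popov step with stepsize $\alpha$ gains at least $2\alpha q(h_k)$, while the jumps cost a multiple of $\alpha^2H(q(h_k)+q(h_{k-1}))$. Stepsizes of order $1/(L+H)$ are therefore admissible. We use a two-phase schedule as in \citet{stich}.

\begin{theorem}\label{thm-upper}
Let Assumption~\ref{as-noise} and the assumptions of Lemma~\ref{lem-rigid} hold, and let $\dist(u_0,U^*)\le R$. Given $K\ge1$, put
\[
\Gamma=5L+18H,\qquad \alpha_k=\Big(\Gamma+\frac\mu4\big(k-\lceil K/2\rceil\big)_+\Big)^{-1}.
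\]
Then, for an absolute constant $c_0$, the method~\eqref{eq-popov} satisfies
\[
\E[\dist^2(u_{K+1},U^*)]\le55R^2\exp\Big(-\frac{\mu K}{4\Gamma}\Big)+\frac{c_0(\sigma^2+D^2)}{\mu^2K},
\qquad\text{where }\ \frac\Gamma\mu=O(\kappa+\chi).
\]
\end{theorem}

The proof is in Appendix~\ref{app-upper}. If $\chi=O(\kappa)$, this is the estimate that \citet{vankov23} asked for. In a min-max problem it suffices that \emph{one} player has a well-conditioned loss at equilibrium: $\kappa_y=O(1)$ gives $\chi=O(\kappa)$. The projection method has no such guarantee, since it needs order $\kappa^2$ steps on $f(x,y)=\mu(x^2-y^2)/2+Cxy$, where $\chi=1$.

For $\rho=0$, the growth conditions need to be checked only on the two subspaces $y=y^*$ and $x=x^*$. Write $F=(F_1,F_2)$ and suppose that
\[
\|F_2(x,y^*)-F_2(u^*)\|\le C_0\|x-x^*\|,\qquad \|F_1(x^*,y)-F_1(u^*)\|\le C_0\|y-y^*\|.
\]
Appendix~\ref{app-rigid} shows that linear growth then holds everywhere, with $C=2C_0+8(A+B)$. If $f$ has strong convexity and concavity moduli $\mu_x$ and $\mu_y$, we can pass to the variables $\sqrt{\mu_x}\,x$ and $\sqrt{\mu_y}\,y$. The factor $\kappa+\chi$ then has the order of $C_0/\sqrt{\mu_x\mu_y}+AB/(\mu_x\mu_y)$.

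\subsection{Convergence Rate for $p$-Quasi Sharp Operators}

For $p>2$, linear growth is impossible on an unbounded set with a compact solution set \citep{vankov23}. The growth that matches $p$-quasi sharpness is
\begin{equation}\label{eq-pgrowth}
\|F(u)\|\le C\dist^{p-1}(u,U^*)\qquad\text{for all }u\in\R^m .
\end{equation}
The two conditions directly give the lower bound $1/\kappa$ for the cosine of the angle between $-F(u)$ and the direction to the nearest solution. We show that monotonicity improves this to order $\kappa^{-1/(p-1)}$. The geometric stepsizes analyzed by \citet{goffin} then give the following rate.

\begin{theorem}\label{thm-p-upper}
Let $p\ge2$. Let $F$ be monotone on $\R^m$ and satisfy Assumption~\ref{as-sharp} and~\eqref{eq-pgrowth}, with $\kappa=C/\mu\ge1$. Let $u_0\in U$ with $\dist(u_0,U^*)\le R$, and put $\gamma=\frac12(3\kappa)^{-1/(p-1)}$ and $R_k=R(1-\gamma^2)^{k/2}$. Then the iterates
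\[
u_{k+1}=P_U\big(u_k-\gamma R_kF(u_k)/\|F(u_k)\|\big),
\]
with $u_{k+1}=u_k$ when $F(u_k)=0$, satisfy $\dist(u_k,U^*)\le R_k$ for all $k\ge0$.
\end{theorem}

\section{Lower Bounds}\label{sec-lower}

An algorithm knows $U$ and all constants. It makes at most $K$ oracle calls at points of $U$, which it may choose adaptively and at random. It \emph{solves} an instance if it outputs a point of $U$ within distance $\varepsilon$ of $U^*$ with probability at least $2/3$.

Fix $0<\varepsilon\le R/64$ and any $\Lambda\ge R$. In this section, $U\subset\R^d\times\R^d$ is the product of two balls of radius $\Lambda$ centered at $0$. The operator $F(u)$ is the element of least norm in $\partial f(u)$ for a finite convex-concave function $f$, and the unique solution satisfies $\|u^*\|\le R$. The dimension $d$ may depend on the parameters.

\begin{theorem}\label{thm-lower}
There are absolute constants $c_1,c_2>0$ such that the following holds whenever $c_1\mu\le A,B\le C$. An algorithm that solves all $\mu$-strongly convex-concave instances satisfying Assumptions~\ref{as-noise}, \ref{as-growth} and~\ref{as-minmax}, with $\rho=0$, needs
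\[
K\ge c_2\Big(\Big(\frac C\mu+\frac{AB}{\mu^2}\Big)\log\frac R\varepsilon+\frac{\sigma^2}{\mu^2\varepsilon^2}\Big).
\]
If $A=B=S$, the hard instances also satisfy Assumption~\ref{as-op} with $D=0$.
\end{theorem}

\begin{theorem}\label{thm-p-lower}
For every $p\ge2$ there are $c_1(p),c_2(p)>0$ such that the following holds whenever $\kappa\ge c_1(p)$. An algorithm with an exact oracle that solves all convex-concave instances satisfying Assumption~\ref{as-sharp} and~\eqref{eq-pgrowth} needs $K\ge c_2(p)\,\kappa^{2/(p-1)}\log(R/\varepsilon)$.
\end{theorem}

The proofs are in Appendix~\ref{app-lower}. They use a dimension polynomial in $\kappa$ and $\Lambda/\varepsilon$. For $\sigma=0$, they remain valid if the oracle reveals $f$ on an arbitrarily small neighborhood of the query. For deterministic algorithms and $\sigma=0$, they also apply with $U=\R^{2d}$.

Strong convexity-concavity implies $2$-quasi sharpness. Hence Theorem~\ref{thm-upper}, Markov's inequality and Theorem~\ref{thm-lower} give the main result.

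\begin{corollary}
Let $c_1\mu\le A,B,S\le C$, $D=0$ and $\varepsilon\le R/64$. On each of the two classes in Theorem~\ref{thm-upper}, the optimal dimension-free oracle complexity is
\[
\Theta\Big((\kappa+\chi)\log\frac R\varepsilon+\frac{\sigma^2}{\mu^2\varepsilon^2}\Big),
\]
and the last iterate of the stochastic Popov method attains it.
\end{corollary}

The Popov method commutes with translations, so the solution of its hard instance can be moved to the origin. Thus, for any stepsize schedule, it needs order $\kappa^2\log(R/\varepsilon)$ steps on some strongly monotone operator with $\|F(u)\|\le C\|u\|$. The dependence on $\kappa$ in the exponent of \citet{vankov23} is therefore sharp even under strong monotonicity.

\section{Discussion}\label{sec-disc}

Under linear growth, the cost of a min-max problem has two sources. Rotation costs $\kappa$, as it does for Lipschitz operators, and the Popov method handles it without continuity. Discontinuity costs $\kappa_x\kappa_y$. This product is linear in the condition number for minimization and quadratic when both players are ill-conditioned.

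The upper bounds use the structure of $F$ on all of $\R^m$, although the methods query only points of $U$. This matters when the solution is on the boundary. For example, the term $My\|x\|_\infty$ is convex-concave on $\{y\ge0\}$ and vanishes on both subspaces, yet its operator has jumps of order $My$ for arbitrary $M$. We have not determined the complexity when the structure is assumed only on $U$. It is also open whether the product $\kappa_x\kappa_y$ suffices for non-unique saddle points, and what the optimal stochastic rate is under~\eqref{eq-pgrowth}.

\begin{thebibliography}{99}\small
\bibitem[Carmon et~al.(2020)]{carmon} Y.~Carmon, J.~Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 184, 2020.
\bibitem[Choudhury et~al.(2023)]{choudhury} S.~Choudhury, E.~Gorbunov, and N.~Loizou. Single-call stochastic extragradient methods for structured non-monotone variational inequalities: Improved analysis under weaker conditions. \emph{NeurIPS}, 2023.
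\bibitem[Goffin(1977)]{goffin} J.-L. Goffin. On convergence rates of subgradient optimization methods. \emph{Mathematical Programming}, 13, 1977.
\bibitem[Goujaud et~al.(2022)]{goujaud} B.~Goujaud, A.~Taylor, and A.~Dieuleveut. Optimal first-order methods for convex functions with a quadratic upper bound. arXiv:2205.15033, 2022.
\bibitem[Greenberg and Loizou(2026)]{greenberg} E.~Greenberg and N.~Loizou. Extragradient and past extragradient methods for $(L_0,L_1)$-Lipschitz variational inequalities. arXiv:2610.16886, 2026.
\bibitem[Grimmer(2019)]{grimmer} B.~Grimmer. Convergence rates for deterministic and stochastic subgradient methods without Lipschitz continuity. \emph{SIAM Journal on Optimization}, 29, 2019.
\bibitem[Guille-Escuret et~al.(2022)]{guille} C.~Guille-Escuret, B.~Goujaud, A.~Ibrahim, and I.~Mitliagkas. Gradient descent is optimal under lower restricted secant inequality and upper error bound. arXiv:2203.00342, 2022.
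\bibitem[Hsieh et~al.(2019)]{hsieh} Y.-G. Hsieh, F.~Iutzeler, J.~Malick, and P.~Mertikopoulos. On the convergence of single-call stochastic extra-gradient methods. \emph{NeurIPS}, 2019.
\bibitem[Ibrahim et~al.(2020)]{ibrahim} A.~Ibrahim, W.~Azizian, G.~Gidel, and I.~Mitliagkas. Linear lower bounds and conditioning of differentiable games. \emph{ICML}, 2020.
\bibitem[Juditsky et~al.(2011)]{juditsky} A.~Juditsky, A.~Nemirovski, and C.~Tauvel. Solving variational inequalities with stochastic mirror-prox algorithm. \emph{Stochastic Systems}, 1, 2011.
\bibitem[Korpelevich(1976)]{korpelevich} G.~M. Korpelevich. The extragradient method for finding saddle points and other problems. \emph{Ekonomika i Matematicheskie Metody}, 12, 1976.
\bibitem[Kovalev and Gasnikov(2022)]{kovalev} D.~Kovalev and A.~Gasnikov. The first optimal algorithm for smooth and strongly-convex-strongly-concave minimax optimization. \emph{NeurIPS}, 2022.
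\bibitem[Lin et~al.(2020)]{lin} T.~Lin, C.~Jin, and M.~I. Jordan. Near-optimal algorithms for minimax optimization. \emph{COLT}, 2020.
\bibitem[Loizou et~al.(2021)]{loizou} N.~Loizou, H.~Berard, G.~Gidel, I.~Mitliagkas, and S.~Lacoste-Julien. Stochastic gradient descent-ascent and consensus optimization for smooth games: Convergence analysis under expected co-coercivity. \emph{NeurIPS}, 2021.
\bibitem[Nemirovski and Yudin(1983)]{nemirovski} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem[Popov(1980)]{popov} L.~D. Popov. A modification of the Arrow--Hurwicz method for search of saddle points. \emph{Mathematical Notes}, 28, 1980.
\bibitem[Rockafellar(1973)]{rockafellar} R.~T. Rockafellar. A dual approach to solving nonlinear programming problems by unconstrained optimization. \emph{Mathematical Programming}, 5, 1973.
\bibitem[Stich(2019)]{stich} S.~U. Stich. Unified optimal analysis of the (stochastic) gradient method. arXiv:1907.04232, 2019.
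\bibitem[Vankov et~al.(2023)]{vankov23} D.~Vankov, A.~Nedi\'c, and L.~Sankar. Last iterate convergence of Popov method for non-monotone stochastic variational inequalities. arXiv:2310.16910, 2023.
\bibitem[Vankov et~al.(2024)]{vankov24} D.~Vankov, A.~Nedi\'c, and L.~Sankar. Generalized smooth stochastic variational inequalities: Almost sure convergence and convergence rates. arXiv:2410.12334, 2024.
\bibitem[Woodworth and Srebro(2016)]{woodworth} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NeurIPS}, 2016.
\bibitem[Zhang et~al.(2022)]{zhang} J.~Zhang, M.~Hong, and S.~Zhang. On lower iteration complexity bounds for the convex concave saddle point problems. \emph{Mathematical Programming}, 194, 2022.
\end{thebibliography}

\appendix

\section{On the Jumps of Operators with Linear Growth}\label{app-rigid}

If $\varphi$ is convex-concave and $G\in\partial\varphi(x,y)$, adding the two subgradient inequalities gives
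\begin{equation}\label{eq-cc}
\la G,(x-x',y-y')\ra\ge\varphi(x,y')-\varphi(x',y)\qquad\text{for all }(x',y').
\end{equation}

\subsection{Proof of Lemma~\ref{lem-rigid} under Assumption~\ref{as-minmax}}

\begin{proof}
For $w=(x,y)$, let $G(w)=F(u^*+w)-F(u^*)+\rho w$, with blocks $G_1,G_2$. Translating $f$ and subtracting an affine function gives a convex-concave $\varphi$ with $\varphi(0)=0$ and $G(w)\in\partial\varphi(w)$. We have $G(0)=0$, and $\varphi(x,0)=\int_0^1\la G_1(tx,0),x\ra\,dt\le\frac12(A+\rho)\|x\|^2$. Together with the same computation in $y$, this gives
\begin{equation}\label{eq-axes}
0\le\varphi(x,0)\le A\|x\|^2,\qquad 0\le-\varphi(0,y)\le B\|y\|^2 .
\end{equation}
By~\eqref{eq-cc}, the quantity $Q(w)=\la G(w),w\ra$ is nonnegative.

Put $b(z)=-G_2(z,0)$, so that $\|b(z)\|\le C\|z\|$ by linear growth. Concavity in $y$ gives
\begin{equation}\label{eq-tangent}
\varphi(z,y)\le A\|z\|^2+\la b(z),y\ra .
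\end{equation}
By~\eqref{eq-axes}, convexity in $x$ and~\eqref{eq-tangent}, we have for all $y$,
\[
-2B\|y\|^2\le2\varphi(0,y)\le\varphi(z,y)+\varphi(-z,y)\le2A\|z\|^2+\la b(z)+b(-z),y\ra .
\]
Taking $y=-(b(z)+b(-z))/(4B)$ shows that $b$ is nearly odd:
\begin{equation}\label{eq-odd}
\|b(z)+b(-z)\|\le4\sqrt{AB}\,\|z\| .
\end{equation}

Next, apply~\eqref{eq-cc} with $(x',y')=(z,0)$, and then~\eqref{eq-axes} and~\eqref{eq-tangent}:
\[
\la G_1(w),z\ra\le Q(w)-\varphi(x,0)+\varphi(z,y)\le Q(w)+A\|z\|^2+\la b(z),y\ra .
\]
Take a second point $w'=(x',y')$ and put $\bar Q=Q(w)+Q(w')$. Add the preceding inequality for $(w,z)$ and for $(w',-z)$. Since $\la b(z),y\ra+\la b(-z),y'\ra=\la b(z),y-y'\ra+\la b(z)+b(-z),y'\ra$, inequality~\eqref{eq-odd} gives
\[
\la G_1(w)-G_1(w'),z\ra\le\bar Q+2A\|z\|^2+\big(C\|y-y'\|+4\sqrt{AB}\,\|y'\|\big)\|z\| .
\]
Choose $z$ in the direction of $G_1(w)-G_1(w')$, divide by $\|z\|$, and minimize over $\|z\|>0$. We obtain
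\[
\|G_1(w)-G_1(w')\|\le C\|y-y'\|+4\sqrt{AB}\,\|y'\|+\sqrt{8A\bar Q}.
\]
The same argument with the players exchanged bounds the second block. Combining the two by the triangle inequality in $\R^2$,
\begin{equation}\label{eq-rigid}
\|G(w)-G(w')\|\le C\|w-w'\|+4\sqrt{AB}\,\|w'\|+\sqrt{8(A+B)\bar Q}.
\end{equation}

Now let $w=u-u^*$ and $w'=v-u^*$ with $u,v\in U$. Since $\la F(u^*),w\ra\ge0$ and $F$ has linear growth,
\[
Q(w)\le q(u)+\rho\|w\|^2\le(1+\rho/\mu)\,q(u)\le2\min\{A,B\}\,q(u)/\mu .
\]
Hence $8(A+B)\bar Q\le32\mu\chi(q(u)+q(v))$. Also $16AB\|w'\|^2\le16\mu\chi q(v)$. Using $\rho\le C$, we conclude from~\eqref{eq-rigid} that
\[
\|F(u)-F(v)\|^2\le12C^2\|u-v\|^2+144\mu\chi\big(q(u)+q(v)\big).\qedhere
\]
\end{proof}

The derivation of~\eqref{eq-rigid} used $C$ only to bound $G_2(z,0)$ and $G_1(0,z)$. It therefore holds with the constant $C_0$ of Section~\ref{sec-upper} in place of $C$. Taking $w'=0$ gives $\|G(w)\|\le C_0\|w\|+\frac12\|G(w)\|+4(A+B)\|w\|$, which is the linear growth claimed there.

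\subsection{Proof of Lemma~\ref{lem-rigid} under Assumption~\ref{as-op}}

\begin{proof}
Let $u\ne v$, and let $u^*$ be a solution nearest to $u$. The operator $G(w)=F(u^*+w)-F(u^*)+Sw$ is monotone. Put $r=\max\{\|u-u^*\|,\|v-u^*\|\}$ and $M=2Sr^2+Dr$. Whenever $\|w\|,\|z\|\le r$, monotonicity gives
\begin{equation}\label{eq-skew}
\la G(w),z\ra+\la G(z),w\ra\le\la G(w),w\ra+\la G(z),z\ra\le2M .
\end{equation}
Add~\eqref{eq-skew} for $(w,z)$ and $(w,-z)$, and maximize over $w$. This gives $\|G(z)+G(-z)\|\le4M/r$.

Now let $w=u-u^*$ and $w'=v-u^*$, and add~\eqref{eq-skew} for $(w,z)$ and $(w',-z)$:
\begin{align*}
\la G(w)-G(w'),z\ra&\le4M-\la G(z),w-w'\ra-\la G(z)+G(-z),w'\ra\\
&\le8M+\big((C+S)r+D\big)\|u-v\| .
\end{align*}
Maximizing over $\|z\|\le r$ and using $\|u-v\|\le2r$, we get
\[
\|G(w)-G(w')\|\le(C+S)\|u-v\|+16Sr+10D .
\]
Since $r\le\dist(u,U^*)+\|u-v\|$ and $S\le C$, it follows that
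\[
\|F(u)-F(v)\|\le19C\|u-v\|+16S\dist(u,U^*)+10D .
\]
Squaring and using $\dist^2(u,U^*)\le q(u)/\mu$ proves the lemma.
\end{proof}

\section{Convergence Rates}\label{app-upper}

\subsection{Proof of Theorem~\ref{thm-upper}}

We use Lemma~3.1 of \citet{vankov23}, which makes no assumption on $F$. It states that the iterates~\eqref{eq-popov} satisfy, for all $z\in U$ and $k\ge1$,
\begin{equation}\label{eq-basic}
\begin{aligned}
\|u_{k+1}-z\|^2\le{}&\|u_k-z\|^2-\|u_{k+1}-h_k\|^2-\|u_k-h_k\|^2-2\alpha_k\la e_k+F(h_k),h_k-z\ra\\
&+6\alpha_k^2\big(\|F(h_k)-F(h_{k-1})\|^2+\|e_k\|^2+\|e_{k-1}\|^2\big).
\end{aligned}
\end{equation}

\begin{proof}
The set $U^*$ is convex. Indeed, if $u$ is a convex combination of solutions, averaging Assumption~\ref{as-sharp} over them gives $\dist(u,U^*)=0$. Define
\[
\delta_k=\E\dist^2(u_k,U^*),\quad a_k=\E\|u_k-h_{k-1}\|^2,\quad b_k=\E\|u_k-h_k\|^2,\quad q_k=\E\,q(h_k).
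\]
These are finite by induction, because $F$ has linear growth. Take $z=P_{U^*}(u_k)$ in~\eqref{eq-basic}. Both $z$ and $h_k$ are determined before $\xi_k$ is drawn, so $\E\la e_k,h_k-z\ra=0$. With $\nu=12\sigma^2+1800D^2$, Lemma~\ref{lem-rigid} gives
\[
\delta_{k+1}+a_{k+1}\le\delta_k-b_k-2\alpha_kq_k+12\alpha_k^2L^2(a_k+b_k)+6\alpha_k^2H(q_k+q_{k-1})+\nu\alpha_k^2 .
\]
The stepsizes are nonincreasing and satisfy $12\alpha_k^2L^2\le\frac12$, $18\alpha_kH\le1$ and $\mu\alpha_k\le\frac12$. So the quantity $W_k=\delta_k+a_k+12\alpha_k^2Hq_{k-1}$ obeys
\[
W_{k+1}\le\delta_k+\tfrac12(W_k-\delta_k)-\tfrac12b_k-\alpha_kq_k+\nu\alpha_k^2 .
\]
Moreover, $q_k\ge\mu\,\E\dist^2(h_k,U^*)\ge\mu(\delta_k/2-b_k)$. Therefore
\begin{equation}\label{eq-rec}
W_{k+1}\le(1-\mu\alpha_k/2)W_k+\nu\alpha_k^2\qquad\text{for all }k\ge1 .
\end{equation}

Since $1/\alpha_k-1/\alpha_{k-1}\le\mu/4$, we have $(1-\mu\alpha_k/4)\alpha_{k-1}\le\alpha_k$, and hence $(1-\mu\alpha_k/2)\alpha_{k-1}\le(1-\mu\alpha_k/4)\alpha_k$. Induction in~\eqref{eq-rec} now gives
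\[
W_{k+1}\le W_1\prod_{i=1}^k(1-\mu\alpha_i/2)+\frac{4\nu\alpha_k}{\mu}.
\]
We have $\alpha_i=1/\Gamma$ for $i\le\lceil K/2\rceil$, and $\alpha_K\le8/(\mu K)$. Thus $\delta_{K+1}\le W_1e^{-\mu K/(4\Gamma)}+32\nu/(\mu^2K)$.

It remains to bound $W_1$. The point $u^*=P_{U^*}(u_0)$ satisfies $u^*=P_U(u^*-\alpha_0F(u^*))$. Since $\alpha_0C\le1$, it follows that $\|u_1-u^*\|\le2R+\alpha_0(D+\|e_0\|)$. Also $\|u_1-h_0\|\le\|u_1-u^*\|+R$, and $12\alpha_1^2Hq_0\le\alpha_1CR^2\le R^2$. Hence $W_1\le55R^2+6(\sigma^2+D^2)/\Gamma^2$. The theorem follows from $\Gamma^{-2}e^{-\mu K/(4\Gamma)}\le4/(\Gamma\mu K)\le2/(\mu^2K)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm-p-upper}}

\begin{proof}
Let $u\in U\setminus U^*$, let $u^*$ be a nearest solution, and put $\delta=\|u-u^*\|$. By sharpness, $F(u)\ne0$ and $\la F(u),u-u^*\ra=\tau\delta\|F(u)\|$ for some $\tau\in(0,1]$. Let $v=u^*+2\tau\delta F(u)/\|F(u)\|$, so that $\|v-u\|\le3\delta$. Monotonicity and~\eqref{eq-pgrowth} give
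\[
\mu\delta^p\le\la F(u),u-u^*\ra=\la F(u),v-u\ra\le\la F(v),v-u\ra\le3C(2\tau)^{p-1}\delta^p .
\]
Hence $\tau\ge\gamma$.

Suppose that $\delta=\dist(u_k,U^*)\le R_k$. If $F(u_k)=0$, then $u_{k+1}=u_k\in U^*$. Otherwise,
\[
\dist^2(u_{k+1},U^*)\le\delta^2-2\gamma^2R_k\delta+\gamma^2R_k^2 .
\]
The right-hand side is convex in $\delta$. On $[0,R_k]$ it is therefore at most $\max\{\gamma^2,1-\gamma^2\}R_k^2=R_{k+1}^2$.
\end{proof}

\section{Lower Bounds}\label{app-lower}

\subsection{Auxiliary Results}

The first lemma lets us verify growth conditions through function values.

\begin{lemma}\label{lem-values}
Let $p\ge2$, and let $\varphi$ be convex-concave with $|\varphi(u)|\le M\|u-u^*\|^p$ for all $u$. Then $\|G\|\le2^{p+1}M\|u-u^*\|^{p-1}$ for all $G\in\partial\varphi(u)$. The same holds for subgradients of a convex function.
\end{lemma}

\begin{proof}
Let $\delta=\|u-u^*\|$. Moving $x$ a distance $t>0$ in the direction $G_1$ gives $t\|G_1\|\le M((\delta+t)^p+\delta^p)$. Take $t=\delta$, or let $t\to0$ if $\delta=0$. The same bound holds for $G_2$, and $\sqrt2(2^p+1)\le2^{p+1}$.
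\end{proof}

The second lemma is the standard rotation argument. Consider convex-concave functions $f_V$ on $\R^d\times\R^d$, indexed by orthonormal frames $V=(v_1,\dots,v_N)$ in $\R^d$. For $\eta>0$, define the open sets
\[
O_t=\{(x,y)\mid |\la v_l,x\ra|<\eta\ \text{ and }\ |\la v_l,y\ra|<\eta\ \text{ for all }l>t\}.
\]
We call the family an \emph{$\eta$-chain} if, for each $0\le t\le N-2$, the function $f_V$ agrees on $O_t$ with a finite convex-concave function $f_V^t$ that is determined by $v_1,\dots,v_{t+2}$.

\begin{lemma}\label{lem-chain}
Consider an $\eta$-chain with $d\ge N+8N^2\Lambda^2/\eta^2$, and an algorithm making $K<N/2$ exact oracle calls. There is a frame $V$ for which its output lies in $O_{2K}$ with probability at least $3/4$. For a deterministic algorithm this holds surely, even with $U=\R^{2d}$, as soon as $d>2N$.
\end{lemma}

\begin{proof}
Run the algorithm, answering its queries $u^k$, $0\le k<K$, according to $f_V^{2k}$. Let $u^K$ be the output. Each $u^k$ is determined by $v_1,\dots,v_{2k}$ and the random seed. If $u^k\in O_{2k}$ for all $k\le K$, this run coincides with the run on $f_V$, because the sets $O_t$ are open.

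Choose $V$ uniformly at random. Given the seed and $v_1,\dots,v_{2k}$, each later $v_l$ is uniform on the unit sphere of a subspace of dimension at least $d-N$. By Chebyshev's inequality, its inner product with a given block of $u^k$ has absolute value at least $\eta$ with probability at most $\Lambda^2/((d-N)\eta^2)$. There are at most $2N^2$ such events, so with probability at least $3/4$ none occurs. Averaging gives the required frame.

For a deterministic algorithm, choose $v_{2k+1},v_{2k+2}$ after seeing $u^k$, orthogonal to the earlier vectors and to both blocks of $u^0,\dots,u^k$. Choose the remaining vectors in the same way after seeing $u^K$.
\end{proof}

We construct normalized instances. Replacing $f(u)$ by $as^pf(u/s)$ multiplies distances by $s$, and multiplies the sharpness and growth constants by $a$. Lemma~\ref{lem-chain} is then applied with radius $\Lambda/s$.

\subsection{The Nonsmooth Instance}

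In this instance each player faces a maximum of affine functions at each of $J$ scales. As in Example~\ref{ex}, the weight of this maximum is controlled by the opponent's deviation, here along a hidden direction. The weight is saturated until that direction is found, so the oracle does not reveal it. Near the solution the weight is small, which gives the growth bound.

Fix $p\ge2$ and positive integers $\beta,\beta',J$. Put $n=\beta\beta'$, $N=J(n+1)$, $\lambda=12^p$ and $r_j=2^{-j}$. List the frame in $J$ consecutive groups $(v_{j,1},\dots,v_{j,n},a_j)$, and define
\[
z_j=r_j\Big(a_j+\frac1{\sqrt n}\sum_{i=1}^nv_{j,i}\Big),\qquad z_{<j}=\sum_{k<j}z_k,\qquad z^*=z_{<J+1}.
\]
The vectors $z_j$ are orthogonal, with $\|z_j\|^2=2r_j^2$. Hence
\begin{equation}\label{eq-tail}
\|z_{<k}-z_{<j}\|\le2r_j\qquad\text{for }j<k\le J+1 .
\end{equation}
Let $g_0(x)=\|x-z^*\|^p$, and for $1\le j\le J$ let
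\begin{align*}
m_j(x)&=\max_{1\le i\le n}\Big(1-\frac i{2n}-\frac{2\sqrt n}{r_j}\la v_{j,i},x\ra\Big),\\
g_j(x)&=\big(\|x-z_{<j}\|+4r_j\big)^p+\lambda r_j^pm_j(x),\qquad t_j(y)=2-\frac2{r_j}\la a_j,y\ra .
\end{align*}
With $\pi=(\pi_0,\dots,\pi_J)$ ranging over probability vectors, define
\begin{align}
\Psi_\beta(x,y)&=\max_\pi\Big\{\sum_{j=0}^J\pi_jg_j(x)-\lambda\beta\sum_{j=1}^Jr_j^p\Big(\pi_j-t_j(y)-\frac1\beta\Big)_+^2\Big\},\label{eq-psi}\\
f_V(x,y)&=\Psi_\beta(x,y)-\Psi_{\beta'}(y,x).\label{eq-hard}
\end{align}
The function $\Psi_\beta$ is convex in $x$, as a maximum of convex functions. It is concave in $y$, because the expression in braces is jointly concave in $(\pi,y)$. So $f_V$ is convex-concave. If $p=2$, each $g_j(x)-\|x\|^2$ is convex, and $f_V$ is $2$-strongly convex-concave.

\begin{lemma}\label{lem-size}
With $X=\|x-z^*\|$ and $Y=\|y-z^*\|$, we have
\[
X^p-2^p\lambda\beta^{p-1}Y^p\le\Psi_\beta(x,y)\le2^{p-1}X^p+\lambda(4\sqrt n\,X)^{p-2}\Big(\frac{9n}\beta X^2+4\sqrt n\,XY\Big).
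\]
\end{lemma}

\begin{proof}
Let $r_js_j$ and $r_js_j'$ be the norms of the projections of $x-z^*$ and $y-z^*$ on the span of group $j$. Then $\sum_jr_j^2s_j^2\le X^2$, $\sum_jr_j^2s_j'^2\le Y^2$ and $|t_j(y)|\le2s_j'$.

For the lower bound, take $\pi_0=1$. The term $(-t_j(y)-1/\beta)_+^2$ vanishes unless $2\beta s_j'>1$, so it is at most $4s_j'^2(2\beta s_j')^{p-2}$. The bound follows from $\sum_jr_j^ps_j'^p\le Y^p$.

For the upper bound, note that $m_j(x)\le-1+2\sqrt n\,s_j$. By~\eqref{eq-tail},
\[
\big(\|x-z_{<j}\|+4r_j\big)^p\le(X+6r_j)^p\le2^{p-1}X^p+\tfrac12\lambda r_j^p .
\]
Thus $g_j(x)\le2^{p-1}X^p+\lambda r_j^pE_j$, where $E_j=(2\sqrt n\,s_j-\frac12)_+$. Use $\sum_j\pi_j=1$ for the terms in $X^p$, and then maximize the rest over each $\pi_j\in\R$ separately. This gives
\[
\Psi_\beta(x,y)\le2^{p-1}X^p+\lambda\sum_{j=1}^Jr_j^p\Big(\Big(2s_j'+\frac1\beta\Big)E_j+\frac{E_j^2}{4\beta}\Big).
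\]
We have $E_j\le2\sqrt n\,s_j$, and $E_j=0$ unless $4\sqrt n\,s_j>1$. So the $j$th summand is at most
\[
r_j^p(4\sqrt n\,s_j)^{p-2}\Big(\frac{9n}\beta s_j^2+4\sqrt n\,s_js_j'\Big).
\]
The claim follows from $r_js_j\le X$ and the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{lem-hide}
The family~\eqref{eq-hard} is an $\eta$-chain for $\eta=r_J/(16n^{3/2})$.
\end{lemma}

\begin{proof}
Let $t\le N-2$ and $(x,y)\in O_t$. Let $v_{j,i}$ be the first frame vector after position $t$ that is not one of the $a_k$. It exists and has position $t+1$ or $t+2$.

In $m_j,\dots,m_J$, each linear term involving $v_{j,i}$ or a later vector has absolute value less than $1/(8n)$. Consequently the maximum defining $m_j(x)$ is attained at an index at most $i$, we have $m_j(x)>3/8$, and $m_k(x)<1$ for $k>j$. By~\eqref{eq-tail}, both $\|x-z^*\|$ and $\|x-z_{<k}\|+4r_k$ for $k>j$ are at most $\|x-z_{<j}\|+4r_j$. Since $r_k^p\le r_j^p/4$, we conclude that
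\[
g_j(x)>g_0(x)\qquad\text{and}\qquad g_j(x)>g_k(x)\ \text{ for all }k>j .
\]
For $k\ge j$ we have $t_k(y)\ge1$, so the $k$th penalty in~\eqref{eq-psi} vanishes for every $\pi$. Moving mass from the indices $0$ and $k>j$ to the index $j$ therefore increases the objective.

So on $O_t$, the value~\eqref{eq-psi} is unchanged if we restrict $\pi$ to the indices $1,\dots,j$, keep only the penalties with $k<j$, and keep only the first $i$ terms of $m_j$. The resulting formula defines a convex-concave function that involves no frame vector after $v_{j,i}$. The same argument applies to $\Psi_{\beta'}(y,x)$.
\end{proof}

Put $u^*=(z^*,z^*)$, so that $\|u^*\|\le2$. Lemma~\ref{lem-size} gives $f_V(u^*)=0$, $f_V(x,z^*)\ge X^p$ and $f_V(z^*,y)\le-Y^p$. Hence $F(u^*)=0$, and~\eqref{eq-cc} gives
\begin{equation}\label{eq-hardsharp}
\la F(u),u-u^*\ra\ge X^p+Y^p\ge2^{1-p/2}\|u-u^*\|^p .
\end{equation}
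So $u^*$ is the unique solution and $F$ is $p$-quasi sharp.

Suppose that $K<N/2$. By Lemmas~\ref{lem-chain} and~\ref{lem-hide}, for some frame the output satisfies $|\la a_J,x\ra|<\eta$ with probability at least $3/4$. Its distance from $u^*$ then exceeds $r_J/2$. Scale distances by $R/2$ and take $J=\lfloor\log_2(R/\varepsilon)\rfloor-2$, so that this distance exceeds $\varepsilon$. As $\varepsilon\le R/64$, every algorithm that solves all these instances needs
\begin{equation}\label{eq-count}
K\ge\frac{Jn}2\ge\frac{\beta\beta'}4\log_2\frac R\varepsilon .
\end{equation}

\subsection{Proof of Theorem~\ref{thm-p-lower}}

\begin{proof}
Take $\beta'=\beta$, so that $\sqrt n=\beta$. Lemma~\ref{lem-size} gives $|f_V(u)|\le M_p\beta^{p-1}\|u-u^*\|^p$, where $M_p$ depends only on $p$. By Lemma~\ref{lem-values} and~\eqref{eq-hardsharp}, the ratio of the growth constant to the sharpness constant is at most $c_1(p)\beta^{p-1}$ for a suitable $c_1(p)$. Choose $\beta=\lfloor(\kappa/c_1(p))^{1/(p-1)}\rfloor\ge1$, scale the sharpness constant to $\mu$, and apply~\eqref{eq-count}.
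\end{proof}

\subsection{Proof of Theorem~\ref{thm-lower}}

\begin{proof}
It suffices to prove each of the three terms separately. For the first two we use an exact oracle and normalize $\mu=1$.

\medskip\noindent\emph{The product term.}
Take $p=2$ in~\eqref{eq-hard}. Since $n=\beta\beta'$, Lemma~\ref{lem-size} gives
\[
0\le f_V(x,z^*)\le(2+13\lambda\beta')X^2,\qquad 0\le-f_V(z^*,y)\le(2+13\lambda\beta)Y^2,
\]
and $|f_V(u)|=O(\beta+\beta')\|u-u^*\|^2$. Apply Lemma~\ref{lem-values} to these three functions. For a large enough absolute constant $c_1$, the two inequalities of Assumption~\ref{as-minmax} hold with constants $c_1\beta'$ and $c_1\beta$, and linear growth holds with constant $c_1\max\{\beta,\beta'\}$. Choose $\beta'=\lfloor A/c_1\rfloor$ and $\beta=\lfloor B/c_1\rfloor$. The instances then belong to the class, and~\eqref{eq-count} gives $K=\Omega(AB\log(R/\varepsilon))$. If $A=B=S$, the linear growth constant is at most $S$, so Assumption~\ref{as-op} also holds.

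\medskip\noindent\emph{The rotation term.}
For integers $n,J\ge2$, put $N=Jn$, $\theta=1-1/n$ and $\eta=\theta^{2N}/(32nN)$. We replace the product $st$ by
\[
\psi(s,t)=\min_{|\zeta-s|\le\eta}\big(\zeta t+\eta|\zeta|\big).
\]
This function is convex in $s$, as an infimal convolution, and concave in $t$, as a minimum of affine functions. It vanishes when $|s|,|t|\le\eta$. It equals $\psi_0(s,t)=(s-\eta)(t+\eta)$ when $s,t\ge\eta$. Both $\psi$ and $\psi_0$ differ from $st$ by at most $\eta(|s|+|t|+\eta)$.

Define $\ell_N=0$ and, for $k=N,\dots,1$,
\begin{equation}\label{eq-ell}
\ell_{k-1}=\frac{\theta^k+\ell_k(\theta^{k+1}+\eta)}{\theta^{k-1}-\eta}.
\end{equation}
Since $2\eta\le\theta^N(1-\theta)$, we have $\ell_{k-1}\le1+\theta\ell_k$, and so $0\le\ell_k\le n$. Let $w_k=\la v_k,x\ra$ for odd $k$ and $w_k=\la v_k,y\ra$ for even $k$, and put
\[
f_V(x,y)=\tfrac12\big(\|x\|^2-\|y\|^2\big)-\ell_0(1-\eta)w_1+\sum_{k=1}^{N-1}(-1)^{k+1}\ell_k\,\psi(w_k,w_{k+1}).
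\]
This function is $1$-strongly convex-concave. On $O_t$ the summands with $k>t$ vanish, so the family is an $\eta$-chain.

Let $f_0$ be the quadratic function obtained by replacing $\psi$ by $\psi_0$, and let $F_0$ be its operator. With $w_0=1$, the component of $F_0$ along the coordinate $w_k$ is
\[
w_k+\ell_k(w_{k+1}+\eta)-\ell_{k-1}(w_{k-1}-\eta).
\]
By~\eqref{eq-ell}, $F_0$ vanishes at the point $u^*$ that has $w_k=\theta^k$ and all other coordinates zero. Hence $F_0(u)=(I+T)(u-u^*)$ with $T$ skew-symmetric and $\|T\|\le2n$. Also $\|u^*\|\le\sqrt n$.

Put $\delta=\|u-u^*\|$. The difference $f_V-f_0$ is convex-concave, and it vanishes if $\delta\le\theta^N/2$. Otherwise $\theta^N<2\delta$, and $|w_k|\le1+\delta$ gives
\[
|f_V(u)-f_0(u)|\le2\eta nN(2\delta+3)=\frac{\theta^{2N}}{16}(2\delta+3)\le\delta^2 .
\]
By Lemma~\ref{lem-values}, $\|F(u)-F_0(u)\|\le8\delta$. Therefore $u^*$ is the solution, $\la F(u),u-u^*\ra\le9\delta^2$, and $\|F(u)\|\le(2n+9)\delta$. Take $c_1\ge13$ and $n=\lfloor(C-9)/2\rfloor$. Then Assumptions~\ref{as-growth}, \ref{as-minmax} and~\ref{as-op} all hold.

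Suppose that $2K\le N-n$. By Lemma~\ref{lem-chain}, for some frame the output has $|w_k|<\eta$ for the last $n$ indices, with probability at least $3/4$. Its distance from $u^*$ then exceeds $\sqrt n\,\theta^N/2\ge\sqrt n\,4^{-J}/2$. Scale distances by $R/\sqrt n$ and take $J=\lfloor\log_4(R/(2\varepsilon))\rfloor\ge2$, so that this distance exceeds $\varepsilon$. Hence $K>(J-1)n/2=\Omega(C\log(R/\varepsilon))$.

\medskip\noindent\emph{The noise term.}
This is the classical two-point argument. Let $\sigma>0$ and $d=1$, and consider $F(x,y)=\mu(x\pm2\varepsilon,y)$ with Gaussian noise of variance $\sigma^2$ added to the first component. The Kullback--Leibler divergence between the two transcripts is at most $8K\mu^2\varepsilon^2/\sigma^2$. If an algorithm solves both instances, the total variation distance between them is at least $1/3$. Pinsker's inequality gives $K\ge\sigma^2/(36\mu^2\varepsilon^2)$.
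\end{proof}

\end{document}
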